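# Virtual Transmission Lines Approach the Speed Limit of Distributed Solvers on the Covers of a Linear Circuit

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Virtual Transmission Method (VTM) solves the linear system of a circuit by exchanging waves between sub-circuits. This paper shows how to choose its lines for unsymmetrical and indefinite systems, and compares the result with all other distributed algorithms. We fix a real linear circuit, a wire tearing and constant integer delays. Speed is measured in the worst case over the covers of the circuit, which are the larger circuits wired from copies of the same sub-circuits in the same local pattern. We prove that the best convergence exponent of any algorithm limited only by the delays is the feasibility threshold $\sigma_*$ of a linear matrix inequality. Every positive exponent below $\sigma_*$ is reached by a stationary VTM, provided that a line may carry unequal numbers of waves in its two directions. The threshold is positive exactly when the covers have uniformly bounded inverses. An integer invariant decides when ordinary lines suffice.

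## I. INTRODUCTION

A TRANSMISSION line does nothing but delay a wave. A distributed algorithm could do much more with the same data link: it could forward everything it has heard, form inner products, or assemble a coarse problem. This paper asks how much speed such freedom can buy.

VTM was proposed by Wei and Yang [1, 2]. They proved convergence for resistor networks and observed that the speed depends strongly on the characteristic admittance matrix $W$. They also solved a small ring of amplifiers on which the classical iterations diverge. They left open how to choose the lines for a general unsymmetrical system.

VTM is an algebraic relative of the Robin–Schwarz methods of Lions and Després [3, 4], whose transmission conditions have been optimized for many model problems [5]. On a chain of subdomains, exact input admittances give convergence in finitely many steps [6]. On an arbitrary partition, two iterations suffice if global communication is free [7]. Convergence theories for coercive or dissipative problems on general partitions are given in [8, 9]. These theories do not compare the method with all possible algorithms.

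Such comparisons are made in decentralized optimization. The bounds of [10] match up to constant factors, in the worst case over a class of strongly convex problems and networks. Unequal delays are treated for convex problems in [11]. For averaging, tuned message passing and ADMM gain a square root over diffusion [12, 13].

On one fixed finite circuit the comparison is empty, because all data can be gathered in a finite time. We therefore ask for a speed which persists when the circuit is enlarged, and we enlarge it by taking covers. Covers were brought into distributed computing by Angluin [14]. Their closest earlier use is by Ruozzi and Tatikonda [15], who showed that a symmetric matrix with positive diagonal is walk-summable exactly when all of its covers are positive definite.

We determine the exact best exponent over the covers, for any real matrix and constant integer delays. Fixed lines come arbitrarily close to it, and they are obtained from a convex problem. No symmetry, definiteness or diagonal dominance is assumed. To our knowledge, this exponent and its relation to transmission conditions have not been identified before.

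Several tools are borrowed. The energy estimate follows [3, 4]. Matrix inequalities with one quadratic form per link are used in distributed control [16, 17]. Our separation argument is of the kind used for the lossless S-procedure [18] and for matrix pencils [19]. Obtaining decay from exponential twists goes back to Combes and Thomas [20], and our twists range over the operator annuli studied in [21]. The passage from unitary matrices to permutations is due to Lubotzky and Shalom [22]. The optimality of linear algorithms for Gaussian data is classical [23]. The new steps are to turn every solution of the inequality into a well-posed set of lines, and every failure of it into a lower bound with the same exponent.

The rest of the paper proceeds as follows. Section II defines the torn circuit and its covers. Section III describes the lines. Section IV introduces the energy inequality. Section V states the main theorem. Section VI explains how to compute the lines. Section VII gives two examples, and Section VIII concludes. The proofs are in the appendix.

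## II. LINEAR SYSTEM OF CIRCUIT

Let $A$ be a real square matrix, and consider

$$Ax=b. \tag{1}$$

We tear the circuit into $N$ sub-circuits, one per processor. Each node has one or more copies, in different sub-circuits. The copies of a node are joined by wires which form a tree, so multilevel tearing is allowed. One copy is the *home* of the node. The source $b_v$ is stored there, and the voltage $x_v$ must be reported there.

The wires are grouped into *links*, each joining two different sub-circuits. Several links may join the same pair. A link has two ports $p$ and $\bar p$, and $n_p=n_{\bar p}$ wires. A message from $\bar p$ to $p$ takes a positive integer time $\tau_p$, which may differ from $\tau_{\bar p}$. We write $p\in j$ if $p$ belongs to Sub-circuit $j$, and put $n_j=\sum_{p\in j}n_p$.

The system of Sub-circuit $j$ is

$$A_jx_j=b_j+\sum_{p\in j}R_p^Ti_p,\qquad u_p=R_px_j. \tag{2}$$

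Here $R_p$ selects the nodes of port $p$, and $i_p$ is the vector of inflow currents. The matrices $A_j$ assemble to $A$.

Let $z_j=(x_j,(i_p)_{p\in j})$, and let $L_j$ be the space of solutions $z_j$ of (2) with $b_j=0$. Counting unknowns gives $\dim L_j\ge n_j$.

Choose signs $s_p=-s_{\bar p}\in\{1,-1\}$, and define the *port data* $c_p=(u_p,s_pi_p)\in\mathbb R^{2n_p}$. Then (1) is equivalent to (2) together with $c_p=c_{\bar p}$ on every link. The wire currents are recovered from $x$ by working inward from the leaves of each tree.

**Definition 1**: Take a finite nonempty set $\Omega$ and permutations $\pi_p$ of $\Omega$ with $\pi_{\bar p}=\pi_p^{-1}$. Make one replica of each sub-circuit for each $\omega\in\Omega$, on its own processor. Link port $\bar p$ of replica $\omega$ to port $p$ of replica $\pi_p\omega$, with the original delays. The resulting circuit is a *cover*. Its matrix is written $A(\Pi)$, where $\Pi=(\Pi_p)$ is the tuple of permutation matrices.

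The circuit is a cover of itself. Longer rings cover a ring, and larger periodic grids cover a periodic grid.

**Definition 2**: An *algorithm of time $t$* on a cover produces an estimate $\hat x$. Each component of $\hat x$ is a measurable function of a shared random seed and of the sources which can reach its home along links within time $t$. The algorithm may be designed for that particular cover, with full knowledge of its matrix. Set

$$\varepsilon(t)=\sup_{\text{covers}}\ \inf_{\text{algorithms}}\ \sup_{x\ne0}\ \frac{(\mathbb E\|\hat x-x\|^2)^{1/2}}{\|x\|},\qquad b=A(\Pi)x. \tag{3}$$

All norms are Euclidean or spectral. Setup, arithmetic, memory and message length are free. Thus Krylov methods, multigrid and direct solvers are included, as long as their messages travel along the links. The zero estimate shows that $\varepsilon(t)\le1$.

## III. TRANSMISSION LINE

The line used in [1] obeys

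$$i_p(t)+Wu_p(t)=-i_{\bar p}(t-\tau_p)+Wu_{\bar p}(t-\tau_p) \tag{4}$$

at both ports of a link. When $W$ is real and nonsingular, we call this an *ordinary line*. It sends $n_p$ linear combinations of the port data in each direction.

More generally, a *line* is a pair of real matrices $B_p$, $B_{\bar p}$, with $r_p$ and $r_{\bar p}$ rows, which stack to a nonsingular matrix of order $2n_p$. Its equations are

$$B_p\,c_p(t)=B_p\,c_{\bar p}(t-\tau_p) \tag{5}$$

at both ports. We call $B_pc_p$ the incoming wave at $p$, $B_{\bar p}c_p$ the outgoing wave, and $r_p$ the *wave number*. The choice $B_p=[\,W\ \ s_pI\,]$ gives (4).

Every line carries $2n_p$ numbers per time step in total, and its steady state satisfies $c_p=c_{\bar p}$.

VTM runs as follows. At each time $t=0,1,2,\dots$, every processor solves its *local problem*, which consists of (2) and of (5) at its own ports. It then sends the outgoing waves. The port data at negative times are zero. The local matrix never changes, and $x(t)$ denotes the vector of home voltages.

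We call a set of lines *uniformly stable* if it has two properties. First, the local problems are square and nonsingular. Second, for $b=0$ and arbitrary incoming waves at the times $0\le t<\tau_p$, the waves decay geometrically in norm relative to these initial waves, with constants independent of the cover.

## IV. PHYSICAL BACKGROUND

A resistor network converges because each sub-circuit absorbs energy. An amplifier does not absorb physical energy, but it may absorb an energy that we are free to define.

**Definition 3**: A *certificate of rate* $\sigma\ge0$ is a family of symmetric positive semidefinite matrices $M_p$ of order $2n_p$ such that, for every $j$ and every nonzero $z_j\in L_j$,

$$Q_j(z_j):=\sum_{p\in j}c_p^T\big(M_p-e^{2\sigma\tau_{\bar p}}M_{\bar p}\big)c_p>0. \tag{6}$$

For fixed $\sigma$, this is a linear matrix inequality with one block per sub-circuit. A certificate remains valid when $\sigma$ is decreased or slightly increased. So the feasible rates form an interval $[0,\sigma_*)$ with $0\le\sigma_*\le\infty$, which is empty when $\sigma_*=0$.

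We next describe what prevents a certificate from existing. A *twist* $X$ is a family of invertible complex $d\times d$ matrices with $X_{\bar p}=X_p^{-1}$, for some $d\ge1$. In the twisted circuit, every voltage and current is a vector in $\mathbb C^d$. Equation (2) holds in each of the $d$ coordinates, and the links impose

$$c_p=(I\otimes X_p)\,c_{\bar p}. \tag{7}$$

For a walk $\gamma$ between processors which enters the ports $p_1,\dots,p_k$ in this order, put $X_\gamma=X_{p_k}\cdots X_{p_1}$. Its delay is $\tau_{p_1}+\dots+\tau_{p_k}$. The empty walk is allowed.

For a copy $\mu$ of node $v$, let $\gamma(\mu)$ be the walk from the home of $v$ to $\mu$ along its tree. By (7), the voltage at $\mu$ is $X_{\gamma(\mu)}x_v$. Multiply the equation at $\mu$ by $X_{\gamma(\mu)}^{-1}$ and add over the copies of $v$. The wire currents cancel, and we obtain the matrix

$$A(X)_{vv'}=\sum_j\sum_{\mu,\mu'}(A_j)_{\mu\mu'}\,X_{\gamma(\mu)}^{-1}X_{\gamma(\mu')}. \tag{8}$$

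Here $\mu$ and $\mu'$ are the copies of $v$ and $v'$ in Sub-circuit $j$, when both exist. The currents are again determined by the voltages. Hence $A(X)$ is singular exactly when the twisted circuit has a nonzero solution without sources. For $X=\Pi$, (8) is the matrix of the cover.

Each term of (8) corresponds to a walk from the home of $v'$ to the home of $v$. Fix a positive integer $\ell$ which bounds the delays of these walks. If no node has more than two copies, we may take $\ell=2\max_p\tau_p$.

**Lemma 1**: A certificate of rate $\sigma$ exists if and only if $A(X)$ is nonsingular for every twist satisfying

$$\|X_p\|\le e^{\sigma\tau_p}\quad\text{for all }p. \tag{9}$$

Physically, either every sub-circuit absorbs enough energy, or the circuit can sustain itself once limited gains are inserted into its links.

## V. CONVERGENCE THEORY

**Theorem 1** (Convergence Theory): Assume a real linear circuit is torn as in Section II, with constant positive integer delays.

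(a) If $0<\sigma<\sigma_*$, there are uniformly stable lines and a constant $C$ such that, on every cover and for every $x$, VTM with $b=A(\Pi)x$ satisfies

$$\|x(t)-x\|\le Ce^{-\sigma t}\|x\|,\qquad t\ge0.$$

(b) If $\sigma_*<\infty$, then

$$\varepsilon(t)\ge e^{-\sigma_*(t+\ell)},\qquad t\ge0.$$

(c) We have $\sigma_*>0$ if and only if all covers are nonsingular and $\sup_\Pi\|A(\Pi)^{-1}\|<\infty$.

Since VTM is an algorithm in the sense of Definition 2, it follows that

$$\lim_{t\to\infty}-\frac1t\ln\varepsilon(t)=\sigma_*.$$

The lines in (a) are the same for all covers. The competitor in (b) may be redesigned for each cover and each $t$, and it still gains nothing in the exponent. If $\sigma_*=0$, then $\varepsilon(t)=1$ for all $t$. In that case no algorithm guarantees any uniform error reduction in a time independent of the cover.

The constant $C$ may grow as $\sigma$ approaches $\sigma_*$. The cover that nearly realizes (b) depends on $t$ and may be very large.

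The theorem converts the rate of any other algorithm into a rate for VTM. The following is one instance.

**Corollary 1**: Assume $\tau_p=\tau_{\bar p}$ on every link, and that the singular values of all covers lie in $[\alpha,\kappa\alpha]$ with $\alpha>0$ and $\kappa>1$. Then

$$\sigma_*\ge\frac1{2\ell}\ln\frac{\kappa+1}{\kappa-1}.$$

If all covers are also symmetric positive definite, then

$$\sigma_*\ge\frac1\ell\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

## VI. PRECONDITIONING

There are 3 steps to compute the lines. They involve only the original circuit.

Step 1. Solve the semidefinite feasibility problem (6). A rate close to $\sigma_*$ can be located by bisection.

Step 2. On each link, diagonalize the two semidefinite matrices by one nonsingular congruence:

$$M_p=T^T\mathrm{diag}(\alpha_k)\,T,\qquad M_{\bar p}=T^T\mathrm{diag}(\beta_k)\,T.$$

This is possible because both matrices vanish on the kernel of their sum, and the sum is definite on a complement.

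Step 3. Let $T_k$ be row $k$ of $T$, and set

$$\alpha_k'=\max(\alpha_k-e^{2\sigma\tau_{\bar p}}\beta_k,\,0),\qquad \beta_k'=\max(\beta_k-e^{2\sigma\tau_p}\alpha_k,\,0).$$

Form $B_p$ from the nonzero rows $\sqrt{\alpha_k'}\,T_k$, and $B_{\bar p}$ from the nonzero rows $\sqrt{\beta_k'}\,T_k$.

Step 1 imposes no rank condition. The correct ranks appear automatically.

**Lemma 2**: For any certificate of rate $\sigma$, these steps produce lines whose local problems are square and nonsingular. The matrices $B_p^TB_p$ form a certificate of the same rate. The matrix $H_p=M_p-M_{\bar p}$ is nonsingular and has exactly $r_p$ positive eigenvalues. The numbers $r_p$ do not depend on the certificate, the rate or the delays.

When $\sigma_*>0$, the wave numbers are therefore invariants of the torn circuit. We call the circuit *balanced* if $r_p=n_p$ for every port.

Wire tearing leaves some freedom in splitting the interface matrix. By a *re-splitting* we mean replacing $A_j$ by $A_j+\sum_{p\in j}R_p^T\Delta_pR_p$, with real matrices $\Delta_{\bar p}=-\Delta_p$. This changes neither $A$ nor the matrices of its covers.

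**Theorem 2**: Under the assumptions of Theorem 1, the following hold.

(a) Uniformly stable lines exist if and only if $\sigma_*>0$. All uniformly stable lines have the wave numbers of Lemma 2.

(b) Uniformly stable ordinary lines exist, after some re-splitting, if and only if $\sigma_*>0$ and the circuit is balanced. In that case they reach every rate in Theorem 1(a). Their matrices $W$ need not be symmetric or positive definite.

(c) Assume $\sigma_*>0$. The circuit is balanced if every $A_j$ is symmetric, or if every $A_j+A_j^T$ is positive semidefinite.

This answers the question of [1] when convergence is required uniformly over the covers.

## VII. EXAMPLE

**Example 1**. Take the ring of four amplifiers in Section IX of [1], torn at nodes 2 and 3. Treat its two wires as separate links with unit delays. The connected covers are the rings of $4,8,12,\dots$ amplifiers.

Without sources, elimination of the inner nodes gives

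$$i_{2a}=\tfrac12u_{2a},\qquad i_{3a}=100u_{2a}+\tfrac12u_{3a},$$

$$i_{2b}=\tfrac12u_{2b}-100u_{3b},\qquad i_{3b}=\tfrac12u_{3b}.$$

Orient the current $i$ on link 2 as $i_{2a}$ and on link 3 as $i_{3b}$. On each link put $y=i-u/2$. The two sub-circuits become

$$y_2=0,\ \ u_2=-\frac{u_3+y_3}{100},\qquad\text{and}\qquad y_3=0,\ \ u_3=\frac{u_2+y_2}{100}.$$

Use the form $u^2+Ky^2$ at the ports $3a$ and $2b$, and the zero form at the other two ports. By the Cauchy–Schwarz inequality, (6) holds when $e^{2\sigma}(1+1/K)<10^4$. Letting $K$ grow gives $\sigma_*\ge\ln100$.

The scalar twist $X_{2b}=100$, $X_{3a}=-100$ has a nonzero solution with $y=0$. So Lemma 1 gives

$$\sigma_*=\ln100.$$

The error can thus fall by a factor arbitrarily close to 100 per step, on rings of every length.

Each of these lines carries two waves in one direction and none in the other. By Theorem 2, no ordinary lines are uniformly stable here, although tuned ordinary lines do solve the ring of four [1]. The generalization (5) is therefore necessary.

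**Example 2**. Take a periodic grid of dimension $m$, with at least three nodes in each direction and one node per processor. Consider the central-difference convection–diffusion–reaction operator

$$(Ax)_v=ax_v-\sum_{k=1}^m\big[(g_k+h_k)x_{v-e_k}+(g_k-h_k)x_{v+e_k}\big],$$

where $g_k>0$, $h_k\ge0$ and $a>2\sum_kg_k$.

Place the edge from $v-e_k$ to $v$ in Sub-circuit $v$, together with a copy of $v-e_k$. Give this edge the diagonal entry $g_k$ at both ends, and keep the remaining diagonal at home. Let the links in direction $k$ have delay $\tau_k$ both ways. Then $\sigma_*$ is the positive root of

$$2\sum_k\big(g_k\cosh\sigma\tau_k+h_k\sinh\sigma\tau_k\big)=a. \tag{10}$$

To see this, let $Y$ be the forward twist on an edge in direction $k$. Under (9), the singular value decomposition of $Y$ gives

$$\|(g_k+h_k)Y+(g_k-h_k)Y^{-*}\|\le2(g_k\cosh\sigma\tau_k+h_k\sinh\sigma\tau_k).$$

Hence $\mathrm{Re}\,x^*A(X)x>0$ for $x\ne0$ whenever $\sigma$ is below the root. At the root, the scalar twists $Y=e^{\sigma\tau_k}$ make the constant vector a null vector. Lemma 1 now proves the claim.

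Every $A_j+A_j^T$ is positive semidefinite. So ordinary scalar lines, after re-splitting, reach every rate below (10). This includes the range $2\sum_kh_k>a$, where the Jacobi method diverges on large grids. In this example the lower bound already holds among periodic grids, as explained after the proof of Theorem 1(b).

## VIII. CONCLUSION AND FUTURE WORK

For a real linear circuit with constant integer delays, three numbers coincide: the best exponent of any distributed algorithm over the covers, the threshold of the inequality (6), and the supremum of the rates of stationary VTM over the covers. The design of the lines is therefore a convex problem at each rate. Unsymmetrical circuits may require unequal wave numbers, and these numbers are fixed by the torn circuit.

The optimality is a worst-case statement. On one particular circuit, specially tuned lines may be faster, and we do not exclude their convergence when $\sigma_*=0$. Step 1 may also cost more than one direct solution of the original system. It is most attractive when the same sub-circuits or the same matrix are used many times.

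We have not treated time-varying delays, nonlinear circuits, or the distributed solution of (6).

## APPENDIX

### A. Proof of Lemma 1

Suppose that a certificate exists, and that a twist satisfying (9) has a nonzero solution without sources. Add (6) over all sub-circuits and over the real and imaginary parts of the $d$ coordinates. This gives

$$0<\sum_p\Big(\|(M_p^{1/2}\otimes I)c_p\|^2-e^{2\sigma\tau_p}\|(M_p^{1/2}\otimes I)c_{\bar p}\|^2\Big).$$

By (7) and (9), every term is nonpositive. This is a contradiction.

Now suppose that no certificate exists. As the $M_p$ range over the semidefinite matrices, the tuples $(Q_j)$ of quadratic forms on the spaces $L_j$ fill a convex cone. This cone misses the open cone of positive definite tuples. So some nonzero linear functional is nonpositive on the first cone and nonnegative on the second.

Such a functional has the form $\sum_j\sum_{k=1}^dQ_j(z_j^k)$, with vectors $z_j^k\in L_j$ that are not all zero. For $p\in j$, let $Y_p$ be the $2n_p\times d$ matrix whose columns are the port data of $z_j^1,\dots,z_j^d$. Then

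$$\sum_p\mathrm{tr}\,M_p\big(Y_pY_p^T-e^{2\sigma\tau_p}Y_{\bar p}Y_{\bar p}^T\big)\le0$$

for all semidefinite $M_p$. Hence

$$\|Y_p^Ty\|\le e^{\sigma\tau_p}\|Y_{\bar p}^Ty\|\quad\text{for all }p\text{ and }y.$$

Choose one port $p$ of each link. The inequalities for $p$ and $\bar p$ show that $Y_{\bar p}^Ty\mapsto Y_p^Ty$ is a well-defined bijection between two subspaces of $\mathbb R^d$. Its norm is at most $e^{\sigma\tau_p}$, and the norm of its inverse is at most $e^{\sigma\tau_{\bar p}}$.

Extend this map by an isometry between the orthogonal complements, and call the result $X_p$. Since $\sigma\ge0$, the resulting twist satisfies (9). The identity $X_pY_{\bar p}^T=Y_p^T$ is (7). So the vectors $z_j^k$ form a nonzero solution, and $A(X)$ is singular.

End of proof.

### B. Proof of Lemma 2

Fix a link and a row $k$, and drop the index $k$. Put $\lambda=e^{2\sigma\tau_p}$ and $\bar\lambda=e^{2\sigma\tau_{\bar p}}$, both at least 1. If $\alpha'>0$ then $\alpha>\beta$, and if $\beta'>0$ then $\beta>\alpha$. So each row of $T$ is used at most once, and

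$$r_p+r_{\bar p}\le2n_p. \tag{11}$$

We claim that $\alpha'-\bar\lambda\beta'\ge\alpha-\bar\lambda\beta$. This is clear when $\beta'=0$. Otherwise $\alpha'=0$, and the left side is $\lambda\bar\lambda\alpha-\bar\lambda\beta$, which proves the claim. Likewise $\beta'-\lambda\alpha'\ge\beta-\lambda\alpha$.

Replacing every $M_p$ by $B_p^TB_p$ therefore does not decrease any $Q_j$. So there is $\delta>0$ such that

$$\sum_{p\in j}\Big(\|B_pc_p\|^2-e^{2\sigma\tau_{\bar p}}\|B_{\bar p}c_p\|^2\Big)\ge\delta\|z_j\|^2,\qquad z_j\in L_j. \tag{12}$$

In particular, the map $z_j\mapsto(B_pc_p)_{p\in j}$ is injective on $L_j$, and

$$\sum_{p\in j}r_p\ge\dim L_j\ge n_j. \tag{13}$$

Adding (11) over the links gives $\sum_pr_p\le\sum_pn_p$. Adding (13) over the sub-circuits gives the reverse inequality. Hence (11) and (13) are equalities everywhere.

Equality in (11) means that every row of $T$ is used. So $B_p$ and $B_{\bar p}$ form a line, and $H_p$ is nonsingular with $r_p$ positive eigenvalues.

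Equality in (13) means that (2) is solvable for every $b_j$, and that the incoming waves parametrize $L_j$ bijectively. So the local problem is square and nonsingular.

Finally, every certificate is a certificate of rate 0. The certificates of rate 0 form a convex set which does not involve the delays. The matrix $H_p$ is nonsingular throughout this set, so its inertia is constant.

End of proof.

### C. Proof of Theorem 1(a)

Take the lines of Lemma 2 and any cover. In this proof, $j$ and $p$ range over the sub-circuits and ports of the cover. Inequality (12) holds for all of them with the same $\delta$.

Let $z$ be the solution of the torn system which corresponds to $x$, with port data $c_p$. The trees of the cover are copies of the original trees. So $\|z\|\le C_1\|x\|$, with $C_1$ independent of the cover.

For $t\ge0$, the error $e_j(t)=z_j(t)-z_j$ lies in $L_j$. Its incoming wave at $p$ is $a_p(t)=B_p(c_p(t)-c_p)$. By (5), its outgoing wave at $p$ is $a_{\bar p}(t+\tau_{\bar p})$.

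Apply (12) to $e_j(t)$, multiply by $e^{2\sigma t}$, and add over $j$:

$$\delta e^{2\sigma t}\|e(t)\|^2\le\sum_p\Big(e^{2\sigma t}\|a_p(t)\|^2-e^{2\sigma(t+\tau_p)}\|a_p(t+\tau_p)\|^2\Big).$$

The sum over $t$ telescopes, and we obtain

$$\delta\sum_{t\ge0}e^{2\sigma t}\|e(t)\|^2\le\sum_p\sum_{0\le t<\tau_p}e^{2\sigma t}\|a_p(t)\|^2. \tag{14}$$

For $0\le t<\tau_p$ we have $a_p(t)=-B_pc_p$. So the right side is at most $C_2\|x\|^2$, with $C_2$ independent of the cover. This proves the error bound.

With $x=0$ and arbitrary initial waves, (14) also proves uniform stability.

End of proof.

### D. Proof of Theorem 1(b), (c) and Corollary 1

Let $\mathcal P_t$ be the space of formal matrices whose $(v,v')$ entry is a real linear combination of walks from the home of $v'$ to the home of $v$, each of delay at most $t$. This space has finite dimension.

An element $f$ is evaluated at a twist by replacing each walk $\gamma$ with $X_\gamma$. We have $A\in\mathcal P_\ell$ and $\mathcal P_t\mathcal P_\ell\subset\mathcal P_{t+\ell}$. Define the seminorm

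$$|f|=\sup\{\|f(U)\|:\ U\text{ is a twist by unitary matrices of any order}\}.$$

The first lemma is a matrix form of Bernstein's growth inequality for polynomials.

**Lemma 3**: If $f\in\mathcal P_t$ and $X$ satisfies (9), then $\|f(X)\|\le e^{\sigma t}|f|$.

Proof: For one port $p$ of each link, take the polar decomposition $X_p=U_pD_p$. Set

$$X_p(\zeta)=U_pD_p^{\zeta},\qquad X_{\bar p}(\zeta)=D_p^{-\zeta}U_p^*.$$

For $\mathrm{Re}\,\zeta\ge0$, every port satisfies $\|X_p(\zeta)\|\le e^{\sigma\tau_p\mathrm{Re}\,\zeta}$. So the entire function $e^{-\sigma t\zeta}f(X(\zeta))$ is bounded in this half-plane.

On the imaginary axis the twist is unitary, and the norm of the function is at most $|f|$. The maximum principle for bounded analytic functions on a half-plane gives the same bound at $\zeta=1$.

End of proof.

The next lemma follows from the density theorem for free groups in [22]. We include a direct proof.

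**Lemma 4**: Let $f$ be any matrix of polynomials in the noncommuting variables $X_p$. For every unitary twist $U$, we have $\|f(U)\|\le\sup_\Pi\|f(\Pi)\|$.

Proof: Let $U$ have order $d$. Cut the unit ball of $\mathbb C^d$ into $k$ cells $K_\omega$ of equal volume and diameter at most $\eta$. This can be done by slicing into equal volumes along one real coordinate after another. Choose a point $\xi_\omega$ in each cell.

Take one port $p$ of each link. Since $U_p$ preserves the ball and its volume, the matrix of volumes of $U_pK_\omega\cap K_{\omega'}$ is a multiple of a doubly stochastic matrix. By Birkhoff's theorem, there is a permutation $\pi_p$ such that $U_pK_\omega$ meets $K_{\pi_p\omega}$ for every $\omega$. Hence $\|\xi_{\pi_p\omega}-U_p\xi_\omega\|\le2\eta$.

Let $V$ be the $d\times k$ matrix with columns $\sqrt{(d+1)/k}\;\xi_\omega$. Then

$$\|V\Pi_p-U_pV\|\le2\eta\sqrt{d+1},$$

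and the same bound follows for the inverse matrices at $\bar p$.

The mean of $\xi\xi^*$ over the ball is $I/(d+1)$, so $VV^*\to I$ as $\eta\to0$. Therefore $\|V\|\to1$ and $(I\otimes V)f(\Pi)(I\otimes V^*)\to f(U)$.

End of proof.

Call a real matrix $F$ *causal* if $\hat x=Fb$ is an algorithm of time $t$ on the given cover. The causal matrices form a linear space, defined by a pattern of zeros.

**Lemma 5**: If an algorithm of time $t$ on a cover has worst-case relative error $\epsilon$ in the sense of (3), then

$$\inf_{F\text{ causal}}\|I-FA(\Pi)\|\le\epsilon.$$

Proof: Let $G$ be positive semidefinite with trace 1. Draw $x$ from the centered Gaussian distribution with covariance $G$, independently of the seed. The mean square error of the algorithm is at most $\epsilon^2$.

For each component of $x$, the best mean square estimate from the available sources is its conditional expectation. This is a linear function of those sources. So there is a causal $F$ with

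$$\phi(F,G):=\mathrm{tr}\big[(I-FA(\Pi))\,G\,(I-FA(\Pi))^T\big]\le\epsilon^2.$$

The function $\phi$ is continuous, convex in $F$ and linear in $G$, and $G$ ranges over a compact convex set. The minimax theorem [24] gives

$$\inf_F\max_G\phi=\max_G\inf_F\phi\le\epsilon^2.$$

Finally, $\max_G\phi(F,G)=\|I-FA(\Pi)\|^2$.

End of proof.

**Proof of (b).** Fix $t$ and $0<\eta<1/2$. We first construct one cover such that

$$\|f(\Pi)\|\ge(1-2\eta)|f|\quad\text{for all }f\in\mathcal P_{t+\ell}. \tag{15}$$

Divide $\mathcal P_{t+\ell}$ by the null space of the seminorm, and take a finite $\eta$-net of the unit sphere. For each element of the net, Lemma 4 gives a cover on which its norm is at least $1-\eta$. Since $\|f(\Pi)\|\le|f|$ always holds, the disjoint union of these covers satisfies (15).

Let $\Gamma$ be the finite group generated by the permutations of this union. Replace the cover by the one with $\Omega=\Gamma$, where each $\pi_p$ acts by left multiplication. The regular representation contains every irreducible representation of $\Gamma$. So no norm $\|f(\Pi)\|$ decreases, and (15) still holds.

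Let $F$ be causal on this cover. The right translations of $\Gamma$ are orthogonal, commute with $A(\Pi)$, and preserve the causal pattern. Averaging the conjugates of $F$ by these translations gives a causal matrix $\bar F$ with

$$\|I-\bar FA(\Pi)\|\le\|I-FA(\Pi)\|.$$

Each $(v,v')$ block of $\bar F$ commutes with the right translations, so it is a linear combination of left translations. By causality, every translation that occurs equals $\Pi_\gamma$ for some walk $\gamma$ of delay at most $t$ from the home of $v'$ to the home of $v$. Hence $\bar F=q(\Pi)$ for some $q\in\mathcal P_t$.

Put $f=I-qA\in\mathcal P_{t+\ell}$. There is no certificate of rate $\sigma_*$. So Lemma 1 gives a twist $X$ which satisfies (9) at $\sigma_*$ and makes $A(X)$ singular. The matrix $f(X)$ fixes the null vectors of $A(X)$, and thus $\|f(X)\|\ge1$.

By (15) and Lemma 3,

$$\|I-FA(\Pi)\|\ge\|f(\Pi)\|\ge(1-2\eta)|f|\ge(1-2\eta)e^{-\sigma_*(t+\ell)}.$$

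Lemma 5 extends this bound to all algorithms on this cover. Letting $\eta\to0$ proves (b).

End of proof.

In Example 2, the singular twist is scalar and depends only on the direction of the link. The same is then true of $X(\zeta)$ in Lemma 3. So $|f|$ may be replaced by its supremum over unimodular twists of this kind. By Fourier diagonalization, (15) then holds for $\Gamma=(\mathbb Z/n)^m$ with unit shifts and large $n$. This cover is a disjoint union of identical periodic grids, and an algorithm for one grid can be run on each of them. So the lower bound holds among periodic grids.

**Proof of (c).** Suppose $\sigma_*>0$. In (a), fix $t$ with $Ce^{-\sigma t}\le1/2$. The linear map $b\mapsto x(t)$ has norm at most a constant $C_3$ independent of the cover. Hence $\|x\|\le2C_3\|A(\Pi)x\|$ for every $x$.

Conversely, suppose that the inverses are uniformly bounded. By (8), the matrices $A(\Pi)$ are uniformly bounded as well. So all singular values lie in some interval $[\alpha,\beta]$ with $\alpha>0$.

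The estimate $\hat x=\beta^{-2}A(\Pi)^Tb$ is computed in bounded time, along the reversed walks of (8). Its relative error is at most $1-\alpha^2/\beta^2<1$. By (b), $\sigma_*\ne0$.

End of proof.

**Proof of Corollary 1.** A product with $A(\Pi)$ or its transpose takes time at most $\ell$. After $k$ steps, Chebyshev iteration on the normal equations has relative error at most $2((\kappa-1)/(\kappa+1))^k$, and each step needs two products. In the positive definite case, Chebyshev iteration on $A(\Pi)$ has the same bound with $\sqrt\kappa$ in place of $\kappa$, and each step needs one product. Compare these bounds with Theorem 1(b) and let $k\to\infty$.

End of proof.

### E. Proof of Theorem 2

Call a family of symmetric matrices with $H_{\bar p}=-H_p$ *admissible* if $\sum_{p\in j}c_p^TH_pc_p$ is positive definite on every $L_j$. These are exactly the differences $M_p-M_{\bar p}$ of certificates of rate 0. For the converse direction, take $M_p$ to be the positive part of $H_p$.

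The separation argument of Part A and the inertia argument of Part B use only spaces $L_j$ of dimension at least $n_j$, with linear maps to the port data. We may therefore apply them to other such spaces.

**Proof of (a).** If $\sigma_*>0$, Theorem 1(a) supplies uniformly stable lines.

Conversely, let any uniformly stable lines $B_p$ be given. Since the local problems are nonsingular, the incoming waves $a=(a_p)$ parametrize the spaces $L_j$. Write $(Sa)_p$ for the outgoing wave at $p$. The matrix $S$ is block diagonal over the sub-circuits.

For $0\le\theta\le1$, define

$$L_j^\theta=\big\{(c_p)_{p\in j}:\ B_{\bar p}c_p=\theta^{\tau_{\bar p}}(Sa)_p\text{ for }p\in j,\text{ where }a_p=B_pc_p\big\}.$$

These spaces have dimension $n_j$ and depend continuously on $\theta$. The port data identify $L_j$ with $L_j^1$.

We claim that an admissible family exists for every $\theta$. Otherwise Part A, with $\sigma=0$, gives an orthogonal twist $X$ and nonzero twisted port data from these spaces satisfying (7). Their incoming waves are not all zero, and they satisfy

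$$a_p=\theta^{\tau_p}X_p(Sa)_{\bar p},$$

where identity tensor factors are omitted. This forces $\theta>0$. Then $a(t)=\theta^{-t}a$ is a nondecaying solution of the twisted iteration

$$a_p(t)=X_p\big(Sa(t-\tau_p)\big)_{\bar p}.$$

The map from the initial waves to $a(t)$ is a matrix of polynomials in $X$. By uniform stability, its norm tends to zero uniformly over the permutation twists. By Lemma 4, its norm at $X$ tends to zero too. This contradiction proves the claim.

At $\theta=1$ the claim gives $\sigma_*>0$.

By Part B, the number of positive eigenvalues of $H_p$ is the same for all admissible families at a given $\theta$. A family which is admissible at $\theta$ remains admissible nearby. So this number is constant on $[0,1]$.

At $\theta=0$, the family $H_p=B_p^TB_p-B_{\bar p}^TB_{\bar p}$ is admissible, and the number equals the number of rows of $B_p$. At $\theta=1$, it is the wave number of Lemma 2.

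End of proof.

**Proof of (b).** After a re-splitting, the inflow current becomes $i_p+\Delta_pu_p$. In terms of the original currents, (4) then reads

$$i_p(t)+P_pu_p(t)=-i_{\bar p}(t-\tau_p)+P_pu_{\bar p}(t-\tau_p),\qquad P_p=W+\Delta_p. \tag{16}$$

This is a line with $r_p=n_p$. So the necessity follows from (a).

Now assume the circuit is balanced, and take the lines of Lemma 2. Since (12) is strict, we may perturb each $B_p$ slightly, at the cost of a smaller $\delta$, so that its square block acting on the current is nonsingular.

Multiplying (5) from the left by a nonsingular matrix does not change the iteration. So (5) can be written in the form of the first equation of (16), for some matrices $P_p$.

Put $W=(P_p+P_{\bar p})/2$ and $\Delta_p=(P_p-P_{\bar p})/2$. The matrix $W$ is nonsingular because $B_p$ and $B_{\bar p}$ stack to a nonsingular matrix. Thus the iteration is (4) for the re-split circuit.

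End of proof.

**Proof of (c).** Let $H$ be admissible.

Suppose every $A_j+A_j^T$ is positive semidefinite. Let $H_p^0$ be the matrix of the quadratic form $u_p^Ti_p$ in the variable $c_p$. It is nonsingular with $n_p$ positive eigenvalues, and $H_{\bar p}^0=-H_p^0$. On $L_j$ we have

$$\sum_{p\in j}u_p^Ti_p=x_j^TA_jx_j\ge0.$$

So $H^0+\eta H$ is admissible for every $\eta>0$. Taking $\eta$ small gives $r_p=n_p$.

Suppose instead that every $A_j$ is symmetric. Let $\Lambda_j\subset\mathbb R^{2n_j}$ be the space of port data of $L_j$, which has dimension $n_j$. Put

$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \mathcal J=\mathrm{diag}(s_pJ)_{p\in j},\qquad \mathcal H=\mathrm{diag}(H_p)_{p\in j}.$$

Any two elements of $L_j$ satisfy the reciprocity relation $\sum_{p\in j}(u_p^Ti_p'-i_p^Tu_p')=0$. Hence $\Lambda_j^\perp=\mathcal J\Lambda_j$.

By Part B, $\mathcal H$ is nonsingular with exactly $n_j$ positive eigenvalues. It is positive definite on $\Lambda_j$, so it is negative definite on the $\mathcal H$-orthogonal complement $\mathcal H^{-1}\mathcal J\Lambda_j$.

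This says that the family $-J^TH_p^{-1}J$ is admissible. Its member at $p$ has $r_{\bar p}$ positive eigenvalues. By Lemma 2, $r_p=r_{\bar p}=n_p$.

End of proof.
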